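# A Short Proof of the Convergence Rates of Least-Squares Learning in Macroeconomic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns a market whose state follows a linear autoregression, with coefficients that depend on the agents' least-squares estimates. A theorem of Johansson (1994) gives asymptotic normality at rate $1/\sqrt t$ for one class of such models and a slower polynomial rate for another. A short proof of both parts is given that uses no result from stochastic approximation theory. As in the original argument, the estimates are assumed to converge almost surely to a regular, stable equilibrium and to follow the unmodified least-squares recursion, at least eventually. The slower rate is obtained almost surely rather than in probability. The covariance formula is proved in a form that contains the original one and corrects it when the updates are serially correlated. The hyperinflation model serves as an example.

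## 1 Introduction

When agents forecast prices by regression, their estimates affect the prices from which the next estimates are computed. Marcet and Sargent (1989) used the method of Ljung (1977) to give conditions under which this loop settles at an equilibrium. The speed at which it settles was studied in Marcet and Sargent (1992) and Johansson (1994). It is governed by the largest real part $\alpha$ of the eigenvalues of the linearized learning dynamics. Given almost sure convergence, Johansson's Theorem 1 states that the error is asymptotically normal at rate $1/\sqrt t$ if $\alpha<-1/2$. If $-1/2<\alpha<0$, it states that the error is $o(t^{-\gamma})$ in probability for every $\gamma<-\alpha$.

The existing proofs treat least squares as a stochastic approximation algorithm. Johansson quotes the first part from Benveniste, Métivier and Priouret (1990), and derives the second from a mean-square inequality adapted from the same book. A later central limit theorem for state-dependent Markov noise is given in Fort (2015). It uses a twice continuously differentiable mean field and two Poisson equations. A direct analysis of a simple model with a constant regressor is found in Christopeit and Massmann (2018).

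The closest work, and the shortest route we know to both conclusions, is Zhang (2016), Theorem 2.3 and Corollary 2.1. These results include the almost sure rate. They concern an abstract recursion whose noise has already been split into martingale differences and a small remainder. The proof estimates products of random matrices, and a separate proposition then replaces these products by deterministic ones. To apply the results to learning, one must also produce the splitting and control the random gain matrix.

Our contribution is a direct proof, starting from the model equations, in two lemmas. The first observes that the outer product of the state is itself an autoregression, and sums it by parts. The second writes least squares as its normal equations, which removes the gain matrix from the noise, and compares the result with a weighted sum of martingale differences. The comparison is a single scalar inequality that serves both classes of models. No products of random matrices, mean-square recursion for the estimates, or second Poisson equation are needed. The only substantial results quoted are Burkholder's inequality and the martingale central limit theorem.

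The ingredients are not new. The summation by parts is an explicit case of the Poisson equation device of Métivier and Priouret (1984). The normal equations are textbook material, see Ljung and Söderström (1983). Subtracting a linear recursion is a standard step, used for instance in Fort (2015). Johansson also uses an adapted norm and alters the dynamics away from the equilibrium. The saving comes from combining these ideas in a way that exploits the least-squares structure.

One correction to the original statement is necessary. Its covariance formula contains the variance of a single update. This is right when the equilibrium updates are serially uncorrelated, as they are under rational expectations, but it can fail otherwise. We prove the formula with the long-run variance, which is right in both cases.

Section 2 describes the model, and Section 3 states and discusses the theorem. Section 4 concludes. The assumptions are listed in Appendix A and the complete proof is in Appendix B.

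## 2 Model Set-Up

We begin with the example used by Johansson and then give the general form.

EXAMPLE—*Hyperinflation Model*

In this version of the model of Cagan (1956), the log price $y_t$ and the scaled money supply $x_t$ satisfy

$$y_t=\lambda\hat y_{t+1}+x_t,\qquad x_t=\rho x_{t-1}+e_t,$$

where $0<\lambda<1$, $|\rho|<1$, and $e_t$ is Gaussian white noise with variance $\sigma^2>0$. The agents regress $y_t$ on $\varphi_t=x_{t-1}$ and forecast $\hat y_{t+1}=\theta_{t-1}x_t$. For the state $z_t=(y_t,x_t,x_{t-1})^\top$ this gives

$$z_t=\begin{bmatrix}0&(1+\lambda\theta_{t-1})\rho&0\\0&\rho&0\\0&1&0\end{bmatrix}z_{t-1}+\begin{bmatrix}1+\lambda\theta_{t-1}\\1\\0\end{bmatrix}e_t.\qquad\square$$

In general, the price dynamics are

$$z_t=T(\theta_{t-1})z_{t-1}+V(\theta_{t-1})e_t, \tag{1}$$

where the shocks $e_t$ are independent and identically distributed, with mean zero and covariance $\Sigma$. The learning dynamics are

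$$\begin{aligned}\theta_t&=\theta_{t-1}+\frac1tR_t^{-1}\varphi_t(y_t-\varphi_t^\top\theta_{t-1}),\\ R_t&=R_{t-1}+\frac1t(\varphi_t\varphi_t^\top-R_{t-1}).\end{aligned}\tag{2}$$

Here $y_t$ and $\varphi_t$ are fixed linear functions of $z_t$. Lagged regressors are included, since $(z_t,z_{t-1})$ also satisfies an equation of the form (1), with the same nonzero eigenvalues. We keep Johansson's standing assumption that $\theta_t$ converges almost surely to an equilibrium $\theta_f$.

## 3 Convergence Rate of the Estimates

Freeze the estimate in (1) at a value $\theta$ near $\theta_f$. The resulting autoregression has a stationary solution with mean zero. Its covariance $M(\theta)$ solves

$$M(\theta)-T(\theta)M(\theta)T(\theta)^\top=V(\theta)\Sigma V(\theta)^\top. \tag{3}$$

Write $E_\theta$ for expectation under this solution, and put

$$f(\theta)=E_\theta\{\varphi_t(y_t-\varphi_t^\top\theta)\},\qquad g(\theta)=E_\theta\{\varphi_t\varphi_t^\top\}.$$

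That $\theta_f$ is an equilibrium means $f(\theta_f)=0$. Let

$$R_f=g(\theta_f),\qquad h(\theta)=R_f^{-1}f(\theta),$$

and let $\alpha$ be the largest real part of an eigenvalue of the Jacobian $h_\theta(\theta_f)$. Finally, define the equilibrium update and its long-run covariance by

$$H_t=R_f^{-1}\varphi_t(y_t-\varphi_t^\top\theta_f),\qquad D=\lim_{t\to\infty}\frac1tE_{\theta_f}\Big\{\Big(\sum_{s=1}^tH_s\Big)\Big(\sum_{s=1}^tH_s\Big)^{\!\top}\Big\}. \tag{4}$$

The existence of this limit is shown in the proof.

THEOREM 1

Suppose that Assumptions 1–4 of Appendix A hold.

(i) If $\alpha<-1/2$, then

$$\sqrt t\,(\theta_t-\theta_f)\xrightarrow{w}\mathcal N(0,P),$$

where $P$ is the unique solution of

$$\Big(\frac12I+h_\theta(\theta_f)\Big)P+P\Big(\frac12I+h_\theta(\theta_f)\Big)^{\!\top}=-D. \tag{5}$$

(ii) If $\alpha<0$ and $0<\gamma<\min\{1/2,-\alpha\}$, then

$$t^\gamma(\theta_t-\theta_f)\xrightarrow{a.s.}0.\qquad\square$$

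Proof: See Appendix B. □

For $-1/2<\alpha<0$, part (ii) covers every $\gamma\in(0,-\alpha)$, so it implies the second part of Johansson's theorem. It also covers the boundary value $\alpha=-1/2$.

Johansson states part (i) with $E_{\theta_f}\{H_tH_t^\top\}$ in place of $D$. By (4), the two matrices agree when the $H_t$ are serially uncorrelated at equilibrium. This holds at a rational expectations equilibrium, where $\varphi_t$ is known at time $t-1$ and the forecast error has conditional mean zero given the past.

Without such a condition, (4) is needed. For instance, let $\varphi_t$ and $y_t$ be independent stationary Gaussian first-order autoregressions, each with variance one and coefficient $\rho\ne0$. There is no feedback, and

$$\theta_t=\sum_{s=1}^t\varphi_sy_s\Big/\sum_{s=1}^t\varphi_s^2\xrightarrow{a.s.}0,\qquad h(\theta)=-\theta.$$

The autocovariances of $H_t=\varphi_ty_t$ are $\rho^{2|k|}$, so $P=D=(1+\rho^2)/(1-\rho^2)$. The variance of a single update would give $P=1$.

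EXAMPLE—*Hyperinflation Model (cont'd)*

Here $g(\theta)=\sigma^2/(1-\rho^2)$ and $h(\theta)=\rho-(1-\lambda\rho)\theta$. Hence

$$\theta_f=\frac{\rho}{1-\lambda\rho},\qquad\alpha=\lambda\rho-1.$$

The equilibrium forecast error is $e_t/(1-\lambda\rho)$, so the $H_t$ are uncorrelated and $D=(1-\rho^2)/(1-\lambda\rho)^2$. Assumptions 1–3 hold. Under the convergence assumption, the error is therefore asymptotically normal for $\lambda\rho<1/2$, with

$$P=\frac{1-\rho^2}{(1-\lambda\rho)^2(1-2\lambda\rho)}.$$

For $1/2\le\lambda\rho<1$ the error is almost surely $o(t^{-\gamma})$ for every $\gamma<1-\lambda\rho$. □

## 4 Conclusions

Once least-squares learning is known to converge, its rate can be read from the normal equations. The scaled error $t(\theta_t-\theta_f)$ is compared with a sum of martingale differences, in which the term from time $s$ has weight $(t/s)^{I+h_\theta(\theta_f)}$. For $\alpha<-1/2$ the squared weights add up to order $t$, and the sum is asymptotically normal. For $-1/2<\alpha<0$ the earliest weights dominate, and the same comparison gives the slower rate.

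## A Assumptions

1. The processes $z_t$, $\theta_t$, $R_t$ and $e_t$ are adapted to a filtration $(\mathcal F_t)$, and (1) holds. The shock $e_t$ is independent of $\mathcal F_{t-1}$. The shocks have a common distribution with mean zero, covariance $\Sigma$ and finite moments of all orders.

2. The eigenvalues of $T(\theta_f)$ lie in the open unit disc. The functions $T$ and $V$ are measurable and are differentiable at $\theta_f$, and $T$ is Lipschitz near $\theta_f$.

3. $f(\theta_f)=0$, and $R_f$ is invertible.

4. Almost surely, $\theta_t\to\theta_f$ and (2) holds for all sufficiently large $t$.

Assumptions 1–3 follow from Johansson's model and his Assumptions 1–4. In particular, a twice differentiable $T$ is locally Lipschitz, and $R_f$ is a principal submatrix of the state covariance, which he assumes to have full rank.

Assumption 4 consists of his standing convergence assumption and the recursion on which his proof operates, his equation (21). To secure convergence, he also introduces a safeguard that rejects updates of $(\theta_t,R_t)$ falling outside a given closed set. The safeguarded algorithm satisfies Assumption 4 whenever $(\theta_t,R_t)\to(\theta_f,R_f)$ almost surely and this point is interior to the set. Indeed, (7) below does not use (2) and shows that the proposed steps tend to zero, so they are eventually all accepted. Some condition of this kind is implicit in the original theorem, since the set $\{(\theta_f,R_f)\}$ would freeze the estimate and leave no fluctuations.

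## B Proof of Theorem 1

The symbols $O$ and $o$ refer to almost sure bounds, with constants that may depend on the sample path. A bound containing $\varepsilon$ holds for every $\varepsilon>0$. Constants $C$ and $C_p$ are deterministic, and $\|\cdot\|_p$ is the $L^p$ norm.

We recall three standard facts about random vectors.

**(F1)** If $\|X_t\|_p\le C_pt^c$ for all $p\ge2$, then $X_t=O(t^{c+\varepsilon})$. This follows from Markov's inequality and the Borel–Cantelli lemma.

**(F2)** For martingale differences $d_s$ and $p\ge2$,

$$\Big\|\sum_{s=1}^td_s\Big\|_p^2\le C_p\sum_{s=1}^t\|d_s\|_p^2.$$

This is Burkholder's inequality followed by Minkowski's, see Hall and Heyde (1980), Theorem 2.10.

**(F3)** For each $t$, let $d_{t,1},\dots,d_{t,t}$ be square-integrable martingale differences with respect to $(\mathcal F_s)$. Suppose that $\sum_sE\{d_{t,s}d_{t,s}^\top\mid\mathcal F_{s-1}\}$ tends in probability to a constant matrix $P$, and that $\sum_sE|d_{t,s}|^p\to0$ for some $p>2$. Then $\sum_sd_{t,s}\xrightarrow{w}\mathcal N(0,P)$. This is Hall and Heyde (1980), Corollary 3.1, applied to each linear functional.

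### The second moments of the state

Choose a norm on the state space in which $T(\theta_f)$ is a strict contraction. Then choose a ball $U$ around $\theta_f$ on which $|T|\le\kappa<1$, $T$ is Lipschitz and $V$ is bounded. Let $\tilde\theta_t=\theta_t$ if $\theta_t\in U$, and $\tilde\theta_t=\theta_f$ otherwise. With $T_t=T(\tilde\theta_{t-1})$ and $V_t=V(\tilde\theta_{t-1})$, define

$$\tilde z_t=T_t\tilde z_{t-1}+V_te_t,\qquad\tilde z_0=0,\qquad Z_t=\tilde z_t\tilde z_t^\top. \tag{6}$$

Since $\|\tilde z_t\|_p\le\kappa\|\tilde z_{t-1}\|_p+C_p$, the sequence $\tilde z_t$ is bounded in every $L^p$. Once $\theta_t$ stays in $U$, we have $z_t-\tilde z_t=T_t(z_{t-1}-\tilde z_{t-1})$, so this difference decays geometrically. By (F1),

$$|\tilde z_t|+|z_t|=O(t^\varepsilon),\qquad\sum_t|z_tz_t^\top-Z_t|<\infty. \tag{7}$$

Taking outer products in (6) gives

$$Z_t=T_tZ_{t-1}T_t^\top+V_t\Sigma V_t^\top+n_t, \tag{8}$$

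where

$$n_t=T_t\tilde z_{t-1}e_t^\top V_t^\top+V_te_t\tilde z_{t-1}^\top T_t^\top+V_t(e_te_t^\top-\Sigma)V_t^\top.$$

The $n_t$ are martingale differences, bounded in every $L^p$.

For $\theta\in U$, the linear map $X\mapsto X-T(\theta)XT(\theta)^\top$ has the inverse

$$K(\theta)X=\sum_{k\ge0}T(\theta)^kX\big(T(\theta)^k\big)^\top.$$

These inverses are uniformly bounded on $U$. As the maps they invert are Lipschitz in $\theta$, so is $K(\theta)$. Put $K_t=K(\tilde\theta_{t-1})$, which is $\mathcal F_{t-1}$-measurable.

LEMMA 1

Almost surely, $t^{-1}\sum_{s=0}^{t-1}Z_s\to M(\theta_f)$ and $R_t\to R_f$. Moreover,

$$\sum_{s=0}^{t-1}Z_s=\sum_{s=0}^{t-1}M(\tilde\theta_s)+\sum_{s=1}^tK_sn_s+O(t^\varepsilon).\qquad\square$$

Proof: Rearrange (8) as

$$Z_{s-1}-T_sZ_{s-1}T_s^\top=V_s\Sigma V_s^\top+n_s-(Z_s-Z_{s-1}).$$

Apply $K_s$, use (3), and sum by parts over $s=1,\dots,t$:

$$\sum_{s=0}^{t-1}Z_s=\sum_{s=0}^{t-1}M(\tilde\theta_s)+\sum_{s=1}^tK_sn_s+(K_1Z_0-K_tZ_t)+\sum_{s=1}^{t-1}(K_{s+1}-K_s)Z_s. \tag{9}$$

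On the right, the first term is $tM(\theta_f)+o(t)$. The second is $o(t)$ by (F2) and (F1), and the third is $O(t^\varepsilon)$ by (7). The fourth is $o(t+\sum_{s<t}\operatorname{tr}Z_s)$, because $K_{s+1}-K_s\to0$ and $|Z_s|\le C\operatorname{tr}Z_s$.

Taking traces in (9) now shows that $\sum_{s<t}\operatorname{tr}Z_s=O(t)$. The fourth term is thus $o(t)$, and the first limit follows. By (2), $tR_t=\sum_{s\le t}\varphi_s\varphi_s^\top+O(1)$, so (7) gives $R_t\to R_f$.

In particular $R_t^{-1}=O(1)$, so (2) and (7) give $\theta_t-\theta_{t-1}=O(t^{\varepsilon-1})$. Since $K$ is Lipschitz, the fourth term of (9) is in fact $O(t^\varepsilon)$. □

### Comparison with a weighted sum

The entries of $H_t$ in (4) are quadratic forms in $z_t$. Hence $H_t=\ell(z_tz_t^\top)$ for a fixed linear map $\ell$. Put $B=I+h_\theta(\theta_f)$, write $r^B=\exp(B\log r)$, and define

$$S_t=tR_f^{-1}R_t(\theta_t-\theta_f),\qquad m_t=\ell(K_tn_t),\qquad L_t=\sum_{s=1}^t(t/s)^Bm_s.$$

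The $m_t$ are martingale differences, bounded in every $L^p$. By Lemma 1,

$$t(\theta_t-\theta_f)=(I+o(1))S_t, \tag{10}$$

so it suffices to study $S_t$.

Fix numbers $\beta>b>\max\{0,1+\alpha\}$ with $b\ne1/2$. The eigenvalues of $B$ have real parts less than $b$, so $|x|=\sup_{r\ge1}r^{-b}|r^Bx|_{\mathrm{Eucl}}$ defines a norm on the parameter space. In this norm $|r^B|\le r^b$ for all $r\ge1$. Thus (F2) gives

$$\|L_t\|_p\le C_p\Big(\sum_{s=1}^t(t/s)^{2b}\Big)^{1/2}\le C_p\,t^{\max\{b,1/2\}}. \tag{11}$$

LEMMA 2

There are random variables $\eta_s\ge0$, tending to zero almost surely, such that

$$t^{-\beta}|S_t-L_t|\le O(1)+\sum_{s=1}^{t-1}s^{-1-\beta}\eta_s|L_s|. \tag{12}$$

□

Proof: For large $t$, the two equations in (2) combine into the normal equations

$$tR_t(\theta_t-\theta_f)=(t-1)R_{t-1}(\theta_{t-1}-\theta_f)+\varphi_t(y_t-\varphi_t^\top\theta_f).$$

That is, $S_t-S_{t-1}=\ell(z_tz_t^\top)$. By (7) and Lemma 1,

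$$S_t=a_t+O(t^\varepsilon),\qquad\text{where}\quad a_t=\sum_{s=0}^{t-1}\ell(M(\tilde\theta_s))+\sum_{s=1}^tm_s. \tag{13}$$

By (3) and Assumption 2, $M$ is differentiable at $\theta_f$, and hence so are $h$ and $g$. Since $h(\theta_f)=0$,

$$\ell(M(\theta))=h(\theta)+R_f^{-1}g(\theta)(\theta-\theta_f)=B(\theta-\theta_f)+o(|\theta-\theta_f|).$$

With (10) and (13), this gives $t\,\ell(M(\tilde\theta_t))=Ba_t+o(|a_t|)+O(t^\varepsilon)$. Let $G_t=(1+1/t)^B=I+B/t+O(t^{-2})$. Then, for some $\eta_t\to0$,

$$a_{t+1}=G_ta_t+m_{t+1}+r_t,\qquad t|r_t|\le\eta_t|a_t|+O(t^\varepsilon).$$

On the other hand, $L_{t+1}=G_tL_t+m_{t+1}$ exactly. The noise therefore cancels in $\Delta_t=a_t-L_t$, and

$$|\Delta_{t+1}|\le\Big((1+1/t)^b+\frac{\eta_t}t\Big)|\Delta_t|+\frac{\eta_t}t|L_t|+O(t^{\varepsilon-1}).$$

For large $t$, the factor multiplying $|\Delta_t|$ is at most $(1+1/t)^\beta$. Dividing by $(t+1)^\beta$, we obtain

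$$(t+1)^{-\beta}|\Delta_{t+1}|\le t^{-\beta}|\Delta_t|+t^{-1-\beta}\eta_t|L_t|+O(t^{\varepsilon-1-\beta}).$$

Take $\varepsilon<\beta$, sum over $t$, and use (13). □

### Proof of part (ii)

Choose $\max\{1/2,1+\alpha\}<b<\beta<1-\gamma$. By (11) and (F1), $L_t=O(t^{b+\varepsilon})$. The sum in (12) is therefore bounded, and $S_t=O(t^\beta)$. By (10),

$$t^\gamma(\theta_t-\theta_f)=O(t^{\gamma+\beta-1})\to0.\qquad\square$$

### Proof of part (i)

Choose $\max\{0,1+\alpha\}<b<\beta<1/2$. By (11), $E|L_s|\le C\sqrt s$, so the variables

$$Y_t=t^{\beta-1/2}\sum_{s=1}^{t-1}s^{-1-\beta}|L_s|$$

have bounded expectations. For each fixed $k$, (12) gives

$$t^{-1/2}|S_t-L_t|\le o(1)+Y_t\sup_{s\ge k}\eta_s.$$

Letting first $t$ and then $k$ tend to infinity shows that $t^{-1/2}(S_t-L_t)\to0$ in probability. In view of (10), it remains to apply (F3) to $d_{t,s}=t^{-1/2}(t/s)^Bm_s$.

The moment condition holds, since for $2<p<1/b$,

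$$\sum_{s=1}^tE|d_{t,s}|^p\le C_pt^{-p/2}\sum_{s=1}^t(t/s)^{pb}\le C_pt^{1-p/2}\to0.$$

For the covariance condition, let $v_s=E\{m_sm_s^\top\mid\mathcal F_{s-1}\}$. We first show that

$$\sum_{s=1}^t(v_s-D)=o(t). \tag{14}$$

By the formula for $n_s$, we have $v_s=v(\tilde\theta_{s-1},\tilde z_{s-1})$, where $v(\theta,z)$ is a polynomial of degree at most two in $z$, with coefficients continuous at $\theta_f$. The sample second moments of $\tilde z_s$ tend to $M(\theta_f)$ by Lemma 1. In particular $\sum_{s<t}|\tilde z_s|=O(t)$. The sample mean tends to zero, since summing (6) and using (F2) and (F1) gives

$$(I-T(\theta_f))\sum_{s=0}^{t-1}\tilde z_s=\sum_{s=1}^t(T_s-T(\theta_f))\tilde z_{s-1}+\sum_{s=1}^tV_se_s-\tilde z_t=o(t).$$

Hence $t^{-1}\sum_{s\le t}v_s\to\Gamma:=E_{\theta_f}\{v(\theta_f,z_0)\}$.

To identify $\Gamma$, write the identity (9) for the stationary process with the estimate frozen at $\theta_f$, and apply $\ell$. The first and fourth terms on the right vanish. Thus $H_0+\dots+H_{t-1}$ is a sum of $t$ martingale differences, each with covariance $\Gamma$, plus a term bounded in $L^2$. So the limit $D$ in (4) exists and equals $\Gamma$. This proves (14).

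For $0<u\le1$, define the linear map $\Psi(u)X=u^{-B}X(u^{-B})^\top$. It satisfies $|\Psi(u)|\le Cu^{-2b}$ and $|\Psi'(u)|\le Cu^{-1-2b}$, where $2b<1$. Summation by parts and (14) give

$$\frac1t\sum_{s=1}^t\Psi(s/t)(v_s-D)=o(1)+t^{2b-1}\sum_{s=1}^{t-1}o(s^{-2b})=o(1).$$

By dominated convergence of the Riemann sums, we have almost surely

$$\sum_{s=1}^tE\{d_{t,s}d_{t,s}^\top\mid\mathcal F_{s-1}\}=\frac1t\sum_{s=1}^t\Psi(s/t)v_s\longrightarrow P:=\int_0^1\Psi(u)D\,du.$$

Now (F3) yields $L_t/\sqrt t\xrightarrow{w}\mathcal N(0,P)$, and $\sqrt t(\theta_t-\theta_f)$ has the same limit.

Finally, integrating the derivative of $u\Psi(u)D$ over $(0,1]$ gives $D=P-BP-PB^\top$, which is (5). The solution is unique because all eigenvalues of $\frac12I+h_\theta(\theta_f)$ have negative real parts. □
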